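\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Ccal}{\mathscr{C}}
\newcommand{\Mcal}{\mathscr{M}}
\newcommand{\Ucal}{\mathscr{U}}
\newcommand{\Id}{\mathsf{Id}}
\newenvironment{proofof}[1]{\par\medskip\noindent{\sc Proof of #1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Smoothed Analysis with a Pole at Every Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cucker, Hauser and Lotz showed that the smoothed analysis of conic condition numbers tolerates a density with a pole at the center of the perturbation. We consider perturbations that may be singular at every point of their support. Fix a class of perturbations in $\R^n$ that is closed under magnification. We show that, up to an arbitrarily small loss in $\tau$, a tail bound of order $d^\theta(\sigma t)^{-\tau}$ holds for all hypersurfaces of degree $d$ if and only if it holds for all unions of $d^k$ parallel affine subspaces of codimension $k$, $1\le k\le n$. This yields the exact coefficient of $\ln d$, as $d\to\infty$, in the worst-case expected logarithm of the condition number. For a self-similar perturbation $\mu$ not supported in a hyperplane, the coefficient is the maximum of $\dim V/\dim\pi_V\mu$ over the nonzero orthogonal projections $\pi_V$. Our constants depend on the class, and in particular on $n$.
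\end{abstract}

\begin{AMS}
Primary 65Y20; secondary 28A80, 32U25.
\end{AMS}
\begin{keywords}
Condition numbers, smoothed analysis, self-similar measures, plurisubharmonic functions.
\end{keywords}

\section{Introduction}

The logarithm of a condition number tells how many digits of accuracy can be lost on a given input, and it governs the running time of many iterative methods. For a wide range of problems, as Demmel observed in~\cite{De87}, the condition number of an input $a\in\R^{n+1}$ is equal or close to
\[
  \Ccal(a)=\frac{\|a\|}{\dist(a,\Sigma)},
\]
with $\Sigma$ a cone of ill-posed inputs. In~\cite{De88} he estimated such {\em conic} condition numbers on uniformly distributed inputs, using only $n$ and the degree $d$ of a hypersurface that contains $\Sigma$. B\"urgisser, Cucker and Lotz~\cite{BCL} did the same in the smoothed analysis of Spielman and Teng~\cite{ST}, where an arbitrary input is moved at random by at most $\sigma$. In the refined form of~\cite[Theorem~21.1]{BC}, their bound is $\E[\ln\Ccal]\le\ln(nd/\sigma)+O(1)$. Later work covers Gaussian perturbations~\cite{CK} and ill-posed sets of higher codimension~\cite{Lo,BL}.

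To test how much these results depend on the smoothness of the perturbation, Cucker, Hauser and Lotz~\cite{CHL} introduced {\em adversarial} distributions, whose density has a pole $r^{-\beta}$, $\beta<n$, at the center (see also~\cite{BA}). In their bound the pole costs an additive term which carries the factor $1/(1-\beta/n)$ and does not involve $d$. The proof compares the perturbation with the uniform one by means of the smoothness parameter of Hauser and M\"uller~\cite{HM}.

We ask what happens when the adversary may put the pole everywhere. A typical example is a measure that gives mass of order $r^{n-\beta}$ to {\em every} small ball of radius $r$ centered in its support, such as the natural measure on the Sierpi\'nski gasket. Measures of this kind arise when a perturbation is generated digit by digit from a restricted source. They are singular, so no comparison with the uniform distribution is available.

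Against such a measure the adversary has $n$ simple strategies. For each $k\le n$, interpolation produces a hypersurface of degree $d$ through about $d^k$ prescribed parallel affine subspaces of codimension $k$. The extreme cases are $d$ hyperplanes and $d^n$ points. We prove that, for classes of perturbations closed under magnification, no hypersurface achieves better exponents in power-law tail bounds than these do (Theorem~\ref{thm:tail}). We then determine the coefficient of $\ln d$ in the worst-case value of $\E[\ln\Ccal]$, for a fixed class and $d\to\infty$ (Theorem~\ref{thm:mean}). For a self-similar measure of dimension $n-\beta>0$ whose rotations and symmetries act irreducibly, this coefficient is exactly $1/(1-\beta/n)$. So the factor found in~\cite{CHL} moves from the additive term to the front of $\ln d$. Without irreducibility the coefficient can be larger.

The closest earlier results that we know of come from fractal geometry. Power decay of the mass near an algebraic hypersurface was proved by Kleinbock, Lindenstrauss and Weiss~\cite[\S7]{KLW} for absolutely friendly measures, and by B\'enard, He and Zhang~\cite[Theorem~4.4]{BHZ} for self-similar measures not supported in a hyperplane. Banaji and Yu~\cite[Theorem~3.7]{BY} give a uniform \L ojasiewicz inequality for self-similar measures, and product sets can be handled by counting, as in~\cite[Lemma~2.4]{RZ}. To our knowledge, the dependence on the degree has not been determined for general self-similar measures. Bounds for sublevel sets $\{|p|\le\varepsilon\}$ are not suited to this purpose, since the example $p=x_1^d$ shows that their exponent is at most $1/d$.

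Our proof uses several ideas from elsewhere. Classes closed under magnification, and entropies of projections at a finite scale, come from the work of Furstenberg~\cite{Fu} and of Hochman and Shmerkin~\cite{HS}. We measure the local degree of a hypersurface by a Gaussian version of Lelong's mass ratio, a quantity that Bombieri~\cite{Bo} applied to hypersurfaces through finite sets. The Chern--Levine--Nirenberg inequality serves as a local B\'ezout theorem. The induction on scales and dimension is modeled on the broad--narrow argument of Bourgain and Guth~\cite{BG}.

\section{Preliminaries}

We work in real projective space $\PP^n$, where $d_\PP$ denotes the sine of the angle between two points. A {\em conic condition number of degree at most $d$} is a function $\Ccal=1/d_\PP(\cdot,\Sigma)$, where $\emptyset\ne\Sigma\subseteq\PP^n$ lies in the zero set of a nonzero real homogeneous polynomial $P$ of degree at most $d$.

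Let $\BB$ be the closed unit ball of $\R^n$. A {\em perturbation} is a Borel probability measure $\mu$ on $\BB$, and $X$ denotes a random vector with law $\mu$. Given $a\in\PP^n$ and $\sigma\in(0,1]$, represent $a$ by a unit vector, identify $a^\perp$ isometrically with $\R^n$, and put $\varphi(x)=[a+\sigma x]$. The perturbed input is $\varphi(X)$, which lies within distance $\sigma$ of $a$. We write $\Prob_\mu\{\Ccal\ge t\}$ and $\E_\mu[\ln\Ccal]$ for the tail of $\Ccal(\varphi(X))$ and the mean of its logarithm.

For $x\in\BB$ and $y\in\R^n$ we have
\begin{equation}\label{eq:chart}
  \frac{\sigma}{4}\min\{1,\|x-y\|\}\le d_\PP(\varphi(x),\varphi(y))\le\sigma\|x-y\|.
\end{equation}
To see this, put $v=a+\sigma x$, $w=a+\sigma y$ and $\ell=\|v-w\|$. The distance is $\|v\wedge w\|/(\|v\|\|w\|)$, and $\ell\le\|v\wedge w\|\le\ell\|v\|$, $\|v\|\le\sqrt2$, $1\le\|w\|\le\sqrt2+\ell$. Points outside the image of $\varphi$ are at distance at least $1/\sqrt2$ from $\varphi(x)$. So if $Z(p)\subseteq\R^n$ is the zero set of the nonzero polynomial $p(x)=P(a+\sigma x)$, then
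\begin{equation}\label{eq:affine}
  \sigma\,\Ccal(\varphi(x))\le\frac{4}{\min\{1,\dist(x,Z(p))\}}\qquad(x\in\BB).
\end{equation}

The orthogonal projection onto a linear subspace $V\subseteq\R^n$ is $\pi_V$. The letter $C$ denotes constants that depend only on $n$, and $C_s$ may also depend on $s$. Constants named $K$ and the terms $O(1)$, $o(1)$ may depend on the class of perturbations and on the exponents at hand. They never depend on $a$, $\sigma$ or $\Sigma$.

\subsection{A pole at one point}

For a pure pole, the bound of~\cite[Theorem~3.1]{CHL} reads as follows. (That paper also allows a continuous radial factor in the density.)

\begin{theorem}\label{thm:old}
Let $\Ccal$ be a conic condition number of degree at most $d$. If the input is drawn from the projective ball of radius $\sigma$ around $a$ with density proportional to $d_\PP(\cdot,a)^{-\beta}$, $0\le\beta<n$, then
\[
  \E[\ln\Ccal]\le\ln\frac1\sigma+\ln d+\ln\frac{13\pi n^2}{2}
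  +\frac{1}{1-\beta/n}\,\ln\frac{2en}{\ln(\pi n/2)} .
\]
\end{theorem}

The number $1-\beta/n$ is the smoothness parameter of this distribution $\mu$, that is, the lower limit of $\ln\mu(B)/\ln\nu(B)$ as the uniform measure $\nu(B)$ of a Borel set $B$ tends to zero. For a singular measure this lower limit vanishes. We will replace it by a parameter in which $B$ ranges only over neighborhoods of parallel affine subspaces, and in which the ratio is averaged over these.

\subsection{Classes closed under magnification}

\begin{definition}\label{def:closed}
A nonempty class $\Mcal$ of perturbations is {\em closed under magnification} if, for every $\varrho\in(0,1]$, each $\mu\in\Mcal$ is a finite or countable convex combination of images of measures $\mu_i\in\Mcal$ under maps $x\mapsto b_i+\varrho x$, with $b_i\in\R^n$.
\end{definition}

We write such a {\em decomposition at scale $\varrho$} as $X=b+\varrho X'$. Here there is a random index $i$, and conditionally on $i$ the vector $b=b_i$ is constant and $X'$ has law $\mu_i$. Note that $\|X-b\|\le\varrho$. There are two basic examples.

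{\em Self-similar measures.} Let $\mu=\sum_iq_i\,(f_i)_*\mu$ be a perturbation, with finitely many weights $q_i>0$ and maps $f_i(x)=c_iO_ix+b_i$, where $0<c_i<1$ and $O_i$ is orthogonal. No separation condition is imposed. Let $\Mcal_\mu$ consist of the laws of $cOX$ with $\min_ic_i\le c\le1$ and $O$ orthogonal. To decompose such a law at scale $\varrho$, iterate the defining identity along each word until $c\,c_{i_1}\cdots c_{i_j}\le\varrho$ for the first time ($j=0$ is allowed).

{\em Adaptively chosen digits.} Fix $\rho\in(0,1)$ and a family of finitely supported distributions on $(1-\rho)\BB$. Let $X=\sum_{j\ge0}\rho^j\xi_j$, where the adversary picks the law of $\xi_j$ from the family after seeing $\xi_0,\dots,\xi_{j-1}$. The laws of $cX$, for $\rho\le c\le1$ and all strategies, form a class closed under magnification, as one sees by conditioning on the first digits.

For a bounded random vector $Y$ in $\R^n$, let $H_r(Y)$ be the Shannon entropy of the half-open cube of the grid $r\mathbb Z^n$ that contains $Y$. It changes by a bounded amount if we apply an isometry to $Y$, displace $Y$ by at most $r$, or change $r$ by a bounded factor. Indeed, in each case the old and the new cube determine each other up to a bounded number of choices. For $1\le k\le n$ put
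\[
  h_k(r)=\inf\{H_r(\pi_VX):\ \mu\in\Mcal,\ \dim V=k\}.
\]
The next statement is a standard kind of superadditivity; compare~\cite{PS,HS}.

\begin{proposition}\label{prop:super}
Let $\Mcal$ be closed under magnification. For $\mu\in\Mcal$, $\dim V=k$ and $r,s\in(0,1]$,
\begin{equation}\label{eq:super}
  H_{rs}(\pi_VX)\ge H_r(\pi_VX)+h_k(s)-C .
\end{equation}
Hence $\alpha_k=\lim_{r\to0}h_k(r)/(k\ln(1/r))$ exists in $[0,1]$, and $h_k(r)\le k\alpha_k\ln(1/r)+C$.
\end{proposition}

\begin{proof}
Decompose $X$ at scale $r$, with index $i$. Let $Q$ and $Q'$ be the cubes of sides $r$ and $rs$ that contain $\pi_VX$. Each of $Q'$ and $i$ determines $Q$ up to $C$ choices. Therefore
\[
  H(Q')\ge H(Q)+H(Q'\mid Q)-C,\qquad
  H(Q'\mid Q)\ge H(Q'\mid Q,i)\ge H(Q'\mid i)-C .
\]
After rescaling, $H(Q'\mid i)\ge h_k(s)-C$, and \eqref{eq:super} follows. Thus $t\mapsto h_k(e^{-t})-C$ is superadditive. Fekete's lemma and the bounds $0\le h_k(r)\le k\ln(1/r)+C$ give the rest.
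\end{proof}

We call
\[
  \alpha(\Mcal)=\min_{1\le k\le n}\alpha_k
\]
the {\em linear smoothness parameter} of $\Mcal$. The name reflects that $H_r(\pi_VX)/(k\ln(1/r))$ is the mean of $\ln\mu(B)/\ln r^k$, where $B=\pi_V^{-1}(Q)$ is the cylinder over a grid cube that contains $X$. The {\em dimension} of the law of $Y$ will mean $\limsup_{r\to0}H_r(Y)/\ln(1/r)$.

\section{Smoothed analysis for singular distributions}

Throughout this section $\Mcal$ is a class of perturbations in $\R^n$ closed under magnification. For $\theta,\tau>0$ we say that $\Mcal$ is {\em $(\theta,\tau)$-spread} if there is a $K$ such that
\begin{equation}\label{eq:spread}
  \mu\{x:\dist(\pi_Vx,F)\le r\}\le K\,|F|^{\theta/\dim V}\,r^\tau
\end{equation}
for all $\mu\in\Mcal$, subspaces $V\ne0$, finite sets $F\subset V$ and $r>0$. If $\dim V=k$ and $|F|=d^k$, this says that the $r$-neighborhood of $d^k$ parallel affine subspaces of codimension $k$ has mass at most $Kd^\theta r^\tau$. Our first theorem shows that this linear condition decides which power-law tail bounds hold.

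\begin{theorem}\label{thm:tail}
Let $\Mcal$ be closed under magnification and let $\theta,\tau_0>0$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\Mcal$ is $(\theta,\tau)$-spread for every $\tau\in(0,\tau_0)$.
\item[{\rm(b)}] For every $\tau\in(0,\tau_0)$ there is a $K$ such that
\[
  \Prob_\mu\{\Ccal\ge t\}\le\frac{K\,d^\theta}{(\sigma t)^\tau}
\]
for all $\mu\in\Mcal$, $a\in\PP^n$, $\sigma\in(0,1]$, $t>0$, $d\ge1$, and all conic condition numbers $\Ccal$ of degree at most $d$.
\end{itemize}
\end{theorem}

Suppose, for example, that all members of $\Mcal$ give mass at most $Kr^{\tau_0}$ to the $r$-neighborhood of every affine hyperplane. A union bound then gives (a) with $\theta=n$. So every tail exponent below that of hyperplanes is valid in all degrees, at the price of a factor $d^n$. Closure under magnification cannot be dropped here. For $n\ge2$, the uniform measure on the unit sphere gives mass $O(\sqrt r)$ to these neighborhoods, yet it is carried by a quadric.

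The second theorem is the counterpart of Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:mean}
Let $\Mcal$ be closed under magnification and put $\alpha=\alpha(\Mcal)$. If $\alpha>0$ then, as $d\to\infty$ and uniformly in $a$ and $\sigma$,
\[
  \sup_{\mu\in\Mcal}\ \sup_{\Ccal}\ \E_\mu[\ln\Ccal]=\ln\frac1\sigma+\Bigl(\frac1\alpha+o(1)\Bigr)\ln d,
\]
where $\Ccal$ ranges over the conic condition numbers of degree at most $d$. If $\alpha=0$, the left-hand side is infinite already for $d=1$.
\end{theorem}

\begin{corollary}\label{cor:ss}
Let $\mu$ be a self-similar perturbation of dimension $n-\beta$ that is not supported in an affine hyperplane. Then, as $d\to\infty$ and uniformly in $a$ and $\sigma$,
\[
  \sup_{\Ccal}\ \E_\mu[\ln\Ccal]=\ln\frac1\sigma+\Bigl(\max_{V\ne0}\frac{\dim V}{\dim\pi_V\mu}+o(1)\Bigr)\ln d ,
\]
and the maximum is finite. Suppose in addition that no subspace other than $0$ and $\R^n$ is invariant under all the $O_i$ and all orthogonal maps that preserve $\mu$. Then the maximum equals $1/(1-\beta/n)$.
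\end{corollary}

For the natural measures on the equilateral Sierpi\'nski gasket and on the Menger sponge, centered at the origin, the coefficients are therefore $\ln4/\ln3$ and $\ln27/\ln20$. No individual projection has to be analyzed to obtain them. In general $\dim\pi_V\mu\ge\dim V-\beta$, so for $\beta<1$ the coefficient lies between $1/(1-\beta/n)$ and $1/(1-\beta)$. The upper value is attained by the product of the middle-thirds Cantor measure with the uniform measure on a cube. We show in \S\ref{se:ss} that each of the $n$ strategies is needed.

Both theorems rest on three lemmas, whose proofs we postpone. The first supplies the adversary's strategies. The second, which is the main step, shows that they cannot be beaten. The third links \eqref{eq:spread} to entropy.

\begin{lemma}\label{le:interp}
Let $\dim V=k\ge1$ and let $F\subset V$ be finite and nonempty. For any $a$ and $\sigma$ there is a conic condition number of degree at most $2n|F|^{1/k}$ such that $\sigma\,\Ccal(\varphi(x))\ge1/\dist(\pi_Vx,F)$ for all $x\in\BB$. If $|F|=1$, degree one suffices.
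\end{lemma}

\begin{lemma}\label{le:main}
Suppose that $\Mcal$ is $(\theta,\tau_2)$-spread and that $0<\tau<\tau_2$. There is a $K$ such that
\[
  \mu\{x:\dist(x,Z(p))\le r\}\le Kd^\theta r^\tau
\]
for all $\mu\in\Mcal$, $r>0$, $d\ge1$, and all nonzero real polynomials $p$ of degree at most $d$.
\end{lemma}

\begin{lemma}\label{le:entropy}
If $0<\alpha'<\alpha(\Mcal)$, then $\Mcal$ is $(\theta,\theta\alpha')$-spread for some $\theta>0$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:tail}}
Assume (a). If $\sigma t>4$, then by \eqref{eq:affine} the event $\Ccal\ge t$ implies $\dist(X,Z(p))\le4/(\sigma t)$, and Lemma~\ref{le:main} applies with any $\tau_2\in(\tau,\tau_0)$. If $\sigma t\le4$, the bound in (b) holds as soon as $K\ge4^\tau$.

Assume (b), and apply it with $t=1/(\sigma r)$ to the condition number of Lemma~\ref{le:interp}. This gives \eqref{eq:spread} with constant $(2n)^\theta K$.
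\end{proofof}

\begin{proofof}{Theorem~\ref{thm:mean}}
Suppose that $\alpha>0$ and let $0<\alpha'<\alpha$. Apply Lemma~\ref{le:entropy} to a number between $\alpha'$ and $\alpha$, and then Theorem~\ref{thm:tail}. We obtain $\theta$ and $K$ with
\[
  \Prob_\mu\{\ln(\sigma\Ccal)\ge y\}\le Ke^{\theta(\ln d-\alpha'y)} .
\]
Integrate over $y\ge0$, using the trivial bound $1$ for $y\le(\ln d)/\alpha'$. This yields
\[
  \E_\mu[\ln\Ccal]\le\ln\frac1\sigma+\frac{\ln d}{\alpha'}+\frac{K}{\theta\alpha'},
\]
which proves the upper estimate.

For the lower estimate fix $k$ with $\alpha_k=\alpha$. For each $r\in(0,1)$ choose $\mu\in\Mcal$ and $V$ of dimension $k$ such that
\begin{equation}\label{eq:choice}
  H_r(\pi_VX)\le h_k(r)+O(1).
\end{equation}
Let $Q$ be the grid cube of side $r$ containing $\pi_VX$, and consider the random variable $J=\ln\mu(\pi_V^{-1}Q)/\ln r^k$. Then $J\ge0$, and $\E J\to\alpha$ as $r\to0$. For $\gamma>0$, form a set $F_\gamma$ by picking one point of $V\cap\BB$ in each cube of probability at least $r^{k\gamma}$. Then
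\[
  |F_\gamma|\le r^{-k\gamma},\qquad
  J\le\gamma\ \Longrightarrow\ \dist(\pi_VX,F_\gamma)\le\sqrt n\,r .
\]
If $\gamma<\alpha$, Lemma~\ref{le:entropy} with $\alpha'\in(\gamma,\alpha)$ gives $\Prob\{J\le\gamma\}\le Kr^{\theta(\alpha'-\gamma)}\to0$. Hence $\E(\alpha-J)^+\to0$. As $\E J\to\alpha$, also $\E(J-\alpha)^+\to0$. So $\Prob\{J\le\gamma\}\to1$ for every $\gamma>\alpha$.

Fix $\gamma>\alpha$ and, for large $d$, define $r$ by $2nr^{-\gamma}=d$. Lemma~\ref{le:interp}, applied to $F_\gamma$, gives a condition number of degree at most $d$. It satisfies $\sigma\Ccal\ge1/2$ on all of $\varphi(\BB)$, and $\sigma\Ccal\ge1/(\sqrt n\,r)$ with probability $1-o(1)$. Thus $\E_\mu[\ln(\sigma\Ccal)]\ge(1-o(1))(\ln d)/\gamma$. Now let $\gamma$ decrease to $\alpha$.

If $\alpha=0$, make the same choice \eqref{eq:choice}. By Proposition~\ref{prop:super}, $H_r(\pi_VX)\le K$ for all $r$, so some cube has probability at least $e^{-K}$. Lemma~\ref{le:interp} for one point of $V\cap\BB$ in this cube gives a condition number of degree one with $\E_\mu[\ln(\sigma\Ccal)]\ge e^{-K}\ln(1/(\sqrt n\,r))-\ln2$. This is unbounded as $r\to0$.
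\end{proofof}

\subsection{Proofs of Lemmas \ref{le:interp} and \ref{le:entropy}}

These two lemmas are elementary.

\begin{proofof}{Lemma~\ref{le:interp}}
Let $d=\lceil k|F|^{1/k}\rceil\le2n|F|^{1/k}$. The polynomials of degree at most $d$ on $V$ form a space of dimension $\binom{d+k}{k}>(d/k)^k\ge|F|$, so some nonzero $q$ among them vanishes on $F$. If $|F|=1$ we can take $d=1$ instead. With $p=q\circ\pi_V$ we have $\dist(x,Z(p))\le\dist(\pi_Vx,F)$. Let $\Sigma$ be the zero set of the form $P(\lambda a+y)=\lambda^dp(y/(\sigma\lambda))$, where $y\in a^\perp$. It contains $\varphi(Z(p))$, and the upper bound in \eqref{eq:chart} gives the claim.
\end{proofof}

\begin{proofof}{Lemma~\ref{le:entropy}}
Write $B(y,r)$ for the closed ball. Given $k$ and $\theta$, put
\[
  g(r)=\sup\ \E\bigl[\lambda(B(\pi_VX,r))^{\theta/k}\bigr],
\]
where the supremum is over $\mu\in\Mcal$, subspaces $V$ of dimension $k$, and probability measures $\lambda$ on $V$. The function $g$ is nondecreasing and at most $1$. Taking $\lambda$ uniform on $F$ and using Markov's inequality, we see that the left-hand side of \eqref{eq:spread} is at most $|F|^{\theta/k}g(r)$. So it suffices to find one $\theta$ such that $g(r)\le Kr^{\theta\alpha'}$ for every $k$.

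We first show that
\begin{equation}\label{eq:submult}
  g(\rho s/3)\le g(\rho)\,g(s)\qquad(0<\rho,s\le1).
\end{equation}
Decompose $X=b+\varrho X'$ at scale $\varrho=\rho/3$ and let $D=B(\pi_Vb,2\varrho)$. Then $B(\pi_VX,\varrho s)\subseteq D\subseteq B(\pi_VX,\rho)$. If $\lambda(D)>0$, let $\lambda'$ be the image of $\lambda(\,\cdot\mid D)$ under $y\mapsto(y-\pi_Vb)/\varrho$. Then
\[
  \lambda(B(\pi_VX,\varrho s))=\lambda(D)\,\lambda'(B(\pi_VX',s)),
\]
and the left-hand side vanishes if $\lambda(D)=0$. Raise this to the power $\theta/k$ and average, first conditionally on the index. The result is at most $g(s)\,\E[\lambda(D)^{\theta/k}]\le g(s)g(\rho)$.

Next we estimate $g$ at a single scale $\rho$. For each grid cube $Q$ of side $\rho$ that meets $\BB$, let $w_Q$ be $\rho^n$ plus the $\lambda$-mass of $\{y:\dist(y,Q)\le\rho\}$. Then $\sum_Qw_Q\le C$. Put $Y=\ln w_Q$, where $Q$ is the cube containing $\pi_VX$. We have $\lambda(B(\pi_VX,\rho))\le e^Y$, and by Jensen's inequality
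\[
  \E Y\le\ln\sum_Qw_Q-H_\rho(\pi_VX)\le\ln C-h_k(\rho).
\]
Since $\alpha'<\alpha_k$ for all $k$, we can fix $\rho$ so that the right-hand side is at most $k\alpha'\ln(\rho/3)-1$ for all $k$. The variable $Y$ takes values in an interval of length $\ell=\ln(2/\rho^n)$. Put $\theta=8/\ell^2$. Hoeffding's lemma gives
\[
  \E\,e^{\theta Y/k}\le\exp\Bigl(\frac\theta k\,\E Y+\frac{\theta^2\ell^2}{8k^2}\Bigr)
  \le\exp\Bigl(\frac\theta k(\E Y+1)\Bigr)\le(\rho/3)^{\theta\alpha'} .
\]
So $g(\rho)\le(\rho/3)^{\theta\alpha'}$. By \eqref{eq:submult}, $g((\rho/3)^j)\le(\rho/3)^{j\theta\alpha'}$ for all $j\ge0$. Monotonicity now gives $g(r)\le(3r/\rho)^{\theta\alpha'}$ for all $r>0$.
\end{proofof}

\subsection{Proof of Lemma \ref{le:main}}

We attach to $p$, at each point and scale, a positive semidefinite matrix whose trace is a local degree. Where the matrix is well conditioned, its trace is controlled by its determinant, and the determinant can be large only in few places. Where it is nearly singular, the problem reduces to one in $n-1$ variables. This reduction leaves the realm of polynomials, so we work in a larger class.

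Let $\Ucal_n$ be the set of plurisubharmonic functions $u\not\equiv-\infty$ on $\CC^n$ such that $u(\bar z)=u(z)$ and $u(z)\le c\ln(2+\|z\|)$ for some $c>0$ depending on $u$. It contains $\ln|p|$ for every nonzero real polynomial $p$. The means of $u$ over the balls $\|z\|\le R$ increase with $R$, so the integral of $|u|$ over these balls grows polynomially. Thus $u$ is a tempered distribution, and its complex Hessian $\Theta=\Hess u=(\partial_i\bar\partial_ju)$ is a positive semidefinite matrix of tempered measures. Define
\[
  \gamma_r(z)=(\pi r^2)^{-n}e^{-\|z\|^2/r^2},\qquad u_r=u*\gamma_r,
\]
\[
  A_u(z,r)=2r^2\Hess u_r(z)=2r^2(\Theta*\gamma_r)(z),\qquad N_u(z,r)=\tr A_u(z,r).
\]
We write $\preceq$ for the order on Hermitian matrices.

\begin{lemma}\label{le:basic}
Let $u\in\Ucal_n$.
\begin{itemize}
\item[{\rm(i)}] $N_u(z,r)=r\,\partial_ru_r(z)$, and this is nondecreasing in $r$. If $u=\ln|p|$ with $\deg p\le d$, then $N_u\le d$, and $N_u(z,r)\ge1$ whenever $p(z)=0$.
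\item[{\rm(ii)}] If $\|z-z'\|\le Lr$, then $A_u(z,r)\preceq4^{n-1}e^{L^2/2}A_u(z',2r)$.
\item[{\rm(iii)}] For $x\in\R^n$ the matrix $A_u(x,r)$ is real. If $b\in\R^n$, $\varrho>0$ and $O$ is real orthogonal, then $v(z)=u(b+\varrho Oz)$ lies in $\Ucal_n$, and $A_v(z,s)=O^{T}A_u(b+\varrho Oz,\varrho s)\,O$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The identity follows from $\partial_r\gamma_r=2r\sum_j\partial_j\bar\partial_j\gamma_r$. If $\zeta$ has density $\gamma_1$, then $u_r(z)$ is the expectation of the mean of $w\mapsto u(z+w\zeta)$ over the circle $|w|=r$. Circular means of subharmonic functions are convex in $\ln r$, which gives the monotonicity. For $u=\ln|p|$ and almost every $\zeta$, Jensen's formula identifies the slope of the circular mean with the number of zeros of $p(z+w\zeta)$ in $|w|<r$. This number is at most $d$, and it is at least $1$ if $p(z)=0$.

(ii) From $\|z'-w\|^2\le2\|z-w\|^2+2L^2r^2$ we get $\gamma_r(z-w)\le4^ne^{L^2/2}\gamma_{2r}(z'-w)$. Integrate against $\Theta$.

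(iii) Since $u_r(\bar z)=u_r(z)$, the Hermitian matrix $\Hess u_r(x)$ is also symmetric. The second claim is a change of variables.
\end{proof}

Call $u\in\Ucal_n$ {\em normalized} if $N_u(0,2)\le1$. In that case (i) and (ii) give
\begin{equation}\label{eq:bounded}
  N_u(z,r)\le N_u(z,1)\le4^{n-1}e^{\|z\|^2/2}\qquad(0<r\le1).
\end{equation}

The next lemma plays the role of B\'ezout's theorem. We use the Chern--Levine--Nirenberg inequality~\cite[Chapter~III, \S3]{Dem} in the following form. If $v$ is smooth and plurisubharmonic on the ball $\|z\|<2R$ of $\CC^n$, then
\begin{equation}\label{eq:cln}
  \int_{\|z\|\le R}\det\Hess v\le C_R\sup_{\|z\|<2R}|v|^n .
\end{equation}

\begin{lemma}\label{le:broad}
Let $u$ be normalized and $0<r\le1/2$. For each grid cube $Q\subset\R^n$ of side $r$ that meets $\BB$, put $D_Q=\sup_{x\in Q}\det A_u(x,r)$. Then $\sum_QD_Q\le C\ln^n(1/r)$.
\end{lemma}

\begin{proof}
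The sets $\widehat Q=Q+\sqrt{-1}\,[0,r)^n$ are disjoint, have volume $r^{2n}$, and lie in the ball of radius $R=1+\sqrt n$. By Lemma~\ref{le:basic}(ii), $A_u(x,r)\preceq Cr^2\Hess u_{2r}(z)$ for all $x\in Q$ and $z\in\widehat Q$. The determinant is monotone on positive semidefinite matrices, so
\[
  \sum_QD_Q\le C\int_{\|z\|\le R}\det\Hess u_{2r}.
\]
On the ball $\|z\|<2R$, inequality \eqref{eq:bounded} gives $\Hess u_1\preceq C_0\Id$ with $C_0$ depending only on $n$, and
\[
  0\le u_1(z)-u_{2r}(z)=\int_{2r}^1N_u(z,t)\,\frac{dt}{t}\le C\ln(1/r).
\]
On this ball the function $v=u_{2r}-u_1+C_0\|z\|^2$ therefore satisfies $\Hess v\succeq\Hess u_{2r}\succeq0$ and $|v|\le C\ln(1/r)$. Now apply \eqref{eq:cln} to $v$.
\end{proof}

When the matrix is nearly singular, one variable can be removed. It is important below that the constant $C$ in the following lemma does not depend on $s$.

\begin{lemma}\label{le:narrow}
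Let $n\ge2$, let $u\in\Ucal_n$ be normalized, and suppose that $A_u(0,2)$ has an eigenvalue at most $\delta$. Then there are a normalized $v\in\Ucal_{n-1}$ and a linear map $\Pi\colon\R^n\to\R^{n-1}$ with $\Pi\Pi^T=\Id$ such that
\[
  N_u(x,s)\le C\,N_v(\Pi x,s)+C_s\delta\qquad(x\in\BB,\ 0<s\le1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:basic}(iii) the eigenvector can be taken real, and after a rotation it is the last coordinate vector. Then $8\int\gamma_2\,d\Theta_{nn}\le\delta$. Write $z=(z',z_n)$, $\Pi x=x'$ and $\Delta'=\sum_{j<n}\partial_j\bar\partial_j$. Let $\gamma^1_r$ be the kernel $\gamma_r$ in one complex variable, and put
\[
  v(z')=\int_\CC u(z',w)\,\gamma^1_2(w)\,dw ,
\]
where $dw$ is area measure. This function is upper semicontinuous by Fatou's lemma. By Fubini's theorem it is plurisubharmonic and not identically $-\infty$. It inherits the symmetry and the growth bound, so $v\in\Ucal_{n-1}$. As $v_2(z')=u_2(z',0)$, we have $N_v(0,2)=8\Delta'u_2(0)\le N_u(0,2)\le1$.

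Fix $s\le1$ and let $f=\Delta'u_s\ge0$. We have
\[
  \partial_n\bar\partial_nu_s=\Theta_{nn}*\gamma_s,\qquad
  \partial_n\bar\partial_nf=\Theta_{nn}*\Delta'\gamma_s .
\]
For $\|z\|\le2$ and all $\zeta\in\CC^n$, both $\gamma_s(z-\zeta)$ and $|\Delta'\gamma_s(z-\zeta)|$ are at most $C_s\gamma_2(\zeta)$. So on $\|z\|\le2$ the two functions above are at most $C_s\delta$ in absolute value.

Let $x\in\BB$ and let $D\subset\CC$ be the closed disc of radius $1$ around $x_n$. The function $w\mapsto f(x',w)+C_s\delta|w-x_n|^2$ is subharmonic on $D$, and hence
\[
  N_u(x,s)=2s^2\bigl(f(x)+\partial_n\bar\partial_nu_s(x)\bigr)
  \le\frac{2s^2}{\pi}\int_Df(x',w)\,dw+C_s\delta .
\]
On the other hand $\gamma_2^1=\gamma_s^1*\gamma_t^1$ with $t^2=4-s^2\in[3,4]$, and $|w|\le2$ on $D$. Since $f\ge0$,
\[
  N_v(x',s)=2s^2\int_\CC f(x',w)\,\gamma_t^1(w)\,dw\ge\frac{e^{-4/3}}{4}\cdot\frac{2s^2}{\pi}\int_Df(x',w)\,dw .
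\]
The last two displays prove the lemma.
\end{proof}

\begin{proofof}{Lemma~\ref{le:main}}
For $0<r\le1$ define
\[
  G(r)=\sup\bigl\{\E[N_u(X,r)^\theta]:\ \mu\in\Mcal,\ u\in\Ucal_n\text{ normalized}\bigr\}.
\]
By \eqref{eq:bounded}, $G$ is bounded. We will show that, for every $\tau\in(0,\tau_2)$,
\begin{equation}\label{eq:decay}
  G(r)\le Kr^\tau .
\end{equation}
This implies the lemma. Indeed, $u=d^{-1}\ln|p|$ is normalized. If $p(y)=0$ and $\|x-y\|\le r\le1/2$, then Lemma~\ref{le:basic} gives $1/d\le N_u(y,r)\le CN_u(x,2r)$. By Markov's inequality the mass of such $x$ is at most $(Cd)^\theta G(2r)$. For $r>1/2$ the lemma is trivial.

Fix $\tau_1\in(\tau,\tau_2)$. We first show that, for normalized $u$ and $\mu\in\Mcal$,
\begin{equation}\label{eq:det}
  \E\bigl[(\det A_u(X,r))^{\theta/n}\bigr]\le Kr^{\tau_1}\qquad(0<r\le1/2).
\end{equation}
List the cubes of Lemma~\ref{le:broad} as $Q_1,Q_2,\dots$ in decreasing order of $D_Q$, so that $D_{Q_j}\le Cj^{-1}\ln^n(1/r)$. The cubes with $2^m\le j<2^{m+1}$ are covered by $C2^m$ balls of radius $r$. By \eqref{eq:spread} with $V=\R^n$, their total mass is at most $K2^{m\theta/n}r^{\tau_2}$. They therefore contribute at most $Kr^{\tau_2}\ln^\theta(1/r)$ to the expectation. There are at most $C\ln(1/r)$ values of $m$, and \eqref{eq:det} follows.

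We prove \eqref{eq:decay} by induction on $n$, for all classes at once. If $n=1$, then $N_u=\det A_u$ and \eqref{eq:det} suffices. Let $n\ge2$, and let $\Mcal'$ consist of the images of the members of $\Mcal$ under all $\Pi\colon\R^n\to\R^{n-1}$ with $\Pi\Pi^T=\Id$. This class is closed under magnification. It is $(\theta,\tau_2)$-spread because $\dist(\pi_V\Pi x,F)=\dist(\pi_{\Pi^TV}x,\Pi^TF)$. By the induction hypothesis, \eqref{eq:decay} holds for $\Mcal'$ with exponent $\tau_1$.

Let $s\in(0,1]$, and choose $\delta=\delta(s)>0$ so that $(C_s\delta)^\theta\le s^{\tau_1}$, with $C_s$ from Lemma~\ref{le:narrow}. Let $r\le1/2$, $\mu\in\Mcal$, and let $u$ be normalized. We may assume $\Hess u\ne0$, so that $N_u>0$ everywhere. Decompose $X=b+(r/4)X'$ with index $i$, and put
\[
  A=A_u(b,r/2),\qquad M=\tr A,\qquad u'(z)=u(b+rz/4)/M .
\]
These depend only on $i$. By Lemma~\ref{le:basic}, $A_{u'}(0,2)=A/M$, so $u'$ is normalized, and
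\begin{equation}\label{eq:step}
  N_u(X,rs/4)=M\,N_{u'}(X',s),\qquad A\preceq C\,A_u(X,r).
\end{equation}
Call the index $i$ {\em narrow} if $A$ has an eigenvalue at most $\delta M$, and {\em broad} otherwise.

For a narrow index, Lemma~\ref{le:narrow} applies to $u'$. The conditional law of $\Pi X'$ lies in $\Mcal'$, so
\[
  \E[N_{u'}(X',s)^\theta\mid i]\le(2C)^\theta\,\E[N_v(\Pi X',s)^\theta\mid i]+(2C_s\delta)^\theta\le K_1s^{\tau_1},
\]
with $K_1$ independent of $s$. By \eqref{eq:step}, the narrow indices contribute at most $K_1s^{\tau_1}\E[M^\theta]\le K_2s^{\tau_1}G(r)$ to $\E[N_u(X,rs/4)^\theta]$, again with $K_2$ independent of $s$.

For a broad index we have $(\delta M)^n\le\det A\le C\det A_u(X,r)$, while $N_{u'}(X',s)\le C$ by \eqref{eq:bounded}. By \eqref{eq:det}, the broad indices contribute at most $K_3\delta^{-\theta}r^{\tau_1}$. Taking the supremum over $u$ and $\mu$, we obtain
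\[
  G(rs/4)\le K_2\,s^{\tau_1}G(r)+K_3\,\delta(s)^{-\theta}r^{\tau_1}\qquad(0<r\le1/2).
\]
Since $\tau<\tau_1$, we can fix $s$ with $K_2s^{\tau_1}\le\frac12(s/4)^\tau$. The function $\psi(r)=r^{-\tau}G(r)$ then satisfies $\psi(rs/4)\le\frac12\psi(r)+K_4$ for $r\le1/2$. It is bounded on $[s/8,1]$, and so by iteration on $(0,1]$. This is \eqref{eq:decay}.
\end{proofof}

\subsection{Proof of Corollary \ref{cor:ss}}\label{se:ss}

It remains to compute the linear smoothness parameter of the class $\Mcal_\mu$.

\begin{proofof}{Corollary~\ref{cor:ss}}
Let $X$ have law $\mu$, and let $\tilde h_k(r)$ be the infimum of $H_r(\pi_VX)$ over $\dim V=k$. By the definition of $\Mcal_\mu$ we have $\tilde h_k=h_k+O(1)$. So in \eqref{eq:choice} we may always choose $\mu$ itself, and Theorem~\ref{thm:mean} holds without the supremum over the class. As $\mu$ is not supported in a hyperplane, \cite[Proposition~4.2]{BHZ} provides $K,c>0$ such that the $r$-neighborhood of every affine hyperplane has mass at most $Kr^c$. Hence $\tilde h_k(r)\ge c\ln(1/r)-O(1)$, and $\alpha=\alpha(\Mcal_\mu)>0$.

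Clearly $\dim\pi_V\mu\ge k\alpha_k$ whenever $\dim V=k$. We claim that equality holds for some such $V$. Suppose it does not. By \eqref{eq:super}, for all $W$ of dimension $k$,
\[
  H_{rs}(\pi_WX)\ge H_r(\pi_WX)+\tilde h_k(s)-K_0 .
\]
For each $V$ of dimension $k$ our supposition gives $\eta_V>0$ and $r_V\le1/2$ such that
\[
  H_{r_V}(\pi_WX)\ge(k\alpha_k+\eta_V)\ln(1/r_V)+K_0\qquad\text{whenever }\|\pi_W-\pi_V\|<r_V .
\]
Finitely many of these neighborhoods cover the Grassmannian. Let $r_1,\dots,r_m$ be their radii and let $\eta$ be the least of their $\eta_V$. The function $\psi(r)=\tilde h_k(r)-(k\alpha_k+\eta)\ln(1/r)$ then satisfies $\psi(r)\ge\min_j\psi(r/r_j)$ for $r\le\min_jr_j$. It is bounded below on $[\min_jr_j,1]$, and therefore on $(0,1]$. This contradicts the definition of $\alpha_k$. So $\alpha=\min_{V\ne0}\dim\pi_V\mu/\dim V$, which proves the first assertion.

For the second we argue as in the construction of a Harder--Narasimhan filtration. Every subspace $V$ satisfies
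\begin{equation}\label{eq:extremal}
  H_r(\pi_VX)\ge(\alpha\dim V+o(1))\ln(1/r)\qquad(r\to0).
\end{equation}
Call $V$ {\em extremal} if $H_r(\pi_VX)/\ln(1/r)\to\alpha\dim V$. We have just found a nonzero extremal subspace. The vectors $\pi_VX$ and $\pi_WX$ together determine $\pi_{V+W}X$ linearly, and each of them determines $\pi_{V\cap W}X$. For fixed $V$ and $W$, submodularity of entropy thus gives
\[
  H_r(\pi_{V+W}X)+H_r(\pi_{V\cap W}X)\le H_r(\pi_VX)+H_r(\pi_WX)+O(1),
\]
with a constant that depends on $V$ and $W$. By \eqref{eq:extremal} for $V\cap W$, a sum of two extremal subspaces is extremal. So there is a largest extremal subspace $V_*\ne0$. It is invariant under every orthogonal map that preserves $\mu$. Moreover, by self-similarity and the concavity of entropy,
\[
  H_r(\pi_{V_*}X)\ge\sum_iq_i\,H_r(\pi_{O_i^{-1}V_*}X)-O(1).
\]
Together with \eqref{eq:extremal}, this shows that each $O_i^{-1}V_*$ is extremal, and hence equal to $V_*$. The hypothesis now forces $V_*=\R^n$, that is, $\alpha=(n-\beta)/n$.
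\end{proofof}

Finally, each $k\in\{1,\dots,n\}$ occurs as the dimension of the only maximizer in Corollary~\ref{cor:ss}. Take a strongly separated self-similar measure $\mu_1$ on $\R^k$ whose rotations generate a dense subgroup of $SO(k)$ and whose contraction ratios all equal $1/L$. Choose the integer $L$ so large that $0<\dim\mu_1<1/n$. By~\cite[Theorem~1.6]{HS}, all nonzero orthogonal projections of $\mu_1$ have dimension $\dim\mu_1$. The product $\mu$ of $\mu_1$ with the uniform measure on a cube in $\R^{n-k}$, scaled into $\BB$, is self-similar. If $V\not\subseteq\R^k\times\{0\}$, then $\dim\pi_V\mu\ge1$, so $\dim V/\dim\pi_V\mu\le n$. For $V\subseteq\R^k\times\{0\}$ the ratio is $\dim V/\dim\mu_1$. The maximum $k/\dim\mu_1>n$ is therefore attained only at $V=\R^k\times\{0\}$.

\end{document}
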